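\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title{On Gossip Sampling of Weighted Permutations\\ over Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

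\begin{document}
\maketitle

\begin{abstract}
Conditional independence testing, inference in ranking models and regularized optimal transport all make use of random permutations $\sigma$ drawn with probability proportional to $\exp\sum_i h(i,\sigma(i))$. When the $n$ observations are held by the nodes of a network, the natural sampler lets two neighbors at a time decide whether to exchange them. For $h=0$, the theorem of Caputo, Liggett and Richthammer shows that the relaxation rate of this sampler is determined by the spectral gap $\lambda$ of the network. We prove that the rate remains of order $\lambda$ on every network and for every score $h$ with values in $[0,\beta]$, however large $\beta$ is. We also determine the cost of the scores. For large $n$ and $\beta$, the worst-case slowdown is $\exp\Theta(\beta\min\{\beta,\log n\})$, and this order is attained on trees. Finally, the sampler mixes from any initial state in $O_\beta(\lambda^{-1}\log^3 n)$ steps.
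\end{abstract}

\section{Introduction}

Statistical data are now often collected by many devices or institutions, each of which communicates with only a few others. Gossip protocols, in which one randomly chosen pair of neighbors interacts at a time, allow computations to be carried out in such systems without a coordinator. For averaging, their speed is described by one number, the spectral gap of the network \citep{boyd}. The same number controls protocols in which neighbors exchange observations in order to estimate statistics of pairs \citep{pelckmans,colin}. In those protocols every proposed exchange is carried out, so that the observations end up being assigned to the nodes by a \emph{uniform} random permutation.

Several learning tasks require a \emph{non-uniform} permutation, which favors assigning observation $a$ to node $i$ when a score $h(i,a)$ is large. This is the case for the conditional permutation test \citep{berrett}, for exponential families of rankings \citep{mukherjee} and for discrete Schr\"odinger bridges \citep{harchaoui}. The protocol is easy to adapt: two neighbors accept an exchange with a probability computed from the four scores involved. The question addressed here is whether the spectral gap of the network still determines the speed of convergence.

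Without scores, this is the content of Aldous' spectral gap conjecture, proved by \citet{clr}. Their proof relies on the invariance of the uniform law under transpositions. With scores, the density of the target with respect to the uniform law varies by a factor exponential in $n$, so a direct perturbation argument gives an exponentially small bound. Routing arguments meet a similar obstacle. Carrying one observation along a path displaces all the observations on that path, which may change the probability of the state by a factor exponential in the length of the path.

We answer the question for arbitrary networks and arbitrary bounded scores. There are three results. (i) The relaxation rate is comparable to the spectral gap of the network, up to a factor that depends only on the range $\beta$ of the scores. (ii) The mixing time is of the same order as the relaxation time, up to a factor $\log^3 n$. (iii) The factor in (i) is $e^{O(\beta^2)}$ for large $\beta$, and this is optimal, although a single exchange alters the probability of a state by at most $e^{2\beta}$.

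Section~\ref{sec:background} presents the model, examples and earlier work. The sampler and the upper bounds are given in Section~\ref{sec:upper}, and the matching lower bound in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses extensions and open questions. Complete proofs are in the Appendix.

\section{Background and Preliminaries}\label{sec:background}

This section describes the communication model and the target distributions, and then reviews what is known about sampling them by exchanges. We write $[n]=\{1,\dots,n\}$ with $n\ge2$, and $\mathfrak S_n$ for the set of permutations of $[n]$. Logarithms are natural unless a base is shown.

\subsection{Communication Model - Assumptions and Notation}

\paragraph{Networks.} A network on $[n]$ is a family of weights $c_{ij}=c_{ji}\ge0$ with $c_{ii}=0$ and $\sum_{i<j}c_{ij}=1$, whose positive entries form a connected graph. At each step, the pair $\{i,j\}$ is activated with probability $c_{ij}$. The \emph{spectral gap} of the network is the smallest non-zero eigenvalue of its weighted Laplacian:
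\begin{equation}\label{eq:lambda}
\lambda:=\min\Big\{\sum_{i<j}c_{ij}(u_i-u_j)^2:\ \sum_i u_i=0,\ \sum_i u_i^2=1\Big\}\enspace.
\end{equation}
If the edges of a graph are activated uniformly, then $\lambda$ is its algebraic connectivity divided by its number of edges. We make no assumption on the degrees or on the ratios between weights.

\paragraph{States.} Node $i$ keeps an observation $x_i$ permanently. A second sample $y_1,\dots,y_n$ circulates, with one item at each node. The state is the permutation $\sigma$ such that node $i$ holds $y_{\sigma(i)}$, and we call $\sigma(i)$ the \emph{label} at $i$. Exchanging the labels at $i$ and $j$ produces the state $\sigma^{ij}$.

\subsection{Weighted Permutations: Definition and Examples}

Let $\beta\ge0$ and let $h:[n]\times[n]\to[0,\beta]$, where $h(i,a)$ can be computed from $x_i$ and $y_a$. The target distribution is
\begin{equation}\label{eq:pi}
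\pi(\sigma)\propto\exp\Big(\sum_{i=1}^n h(i,\sigma(i))\Big),\qquad \sigma\in\mathfrak S_n\enspace.
\end{equation}

\noindent{\bf Conditional independence testing.} Let $x_i$ be a vector of confounders and let $q(y\mid x)$ be the conditional density of the variable under study. The test of \citet{berrett} compares the data with copies permuted according to \eqref{eq:pi}, where $h(i,a)=\log q(y_a\mid x_i)$.
\medskip

\noindent{\bf Ranking.} The choice $h(i,a)=\theta f(i/n,a/n)$, with $f$ bounded, gives the exponential families of \citet{mukherjee}. They include the Mallows models for Spearman's footrule and rank correlation, in the scaling where the log-likelihood is of order $n$.
\medskip

\noindent{\bf Optimal transport.} For $h(i,a)=-\mathrm{cost}(x_i,y_a)/\varepsilon$, the marginals $\pi(\sigma(i)=a)$ define an estimator of the entropy-regularized transport plan between the two populations \citep{harchaoui}.

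\begin{remark}{\sc (Normalization)} Adding a function of $i$ alone or of $a$ alone to $h(i,a)$ does not change $\pi$. One may therefore take $\beta$ to be the range of the scores after any such centering.
\end{remark}

Most of the theory on general networks concerns $h=0$, where the sampler is a lazy version of the \emph{interchange process}. Its spectral gap was found by \citet{clr}. For its mixing time, see \citet{alonkozma} and \citet{alon}; we claim no improvement in this case. For non-zero scores, the closest work we know is \citet[Section~3.2]{caputo08}, which obtains a gap of the right order on the complete graph when $\beta$ is sufficiently small. Bounded disorder of any strength has been treated when there are only two kinds of labels, particles and holes, on complete graphs and lattice boxes \citep{caputo04,quastel}. \citet{caputo08} also allows the particles to carry colors that the disorder does not distinguish. \citet{zhong} proves fast mixing for two Mallows models using global moves, which are not available on a network. \citet{gheissari} analyze adjacent transpositions for a different family of laws, whose weights depend on the relative order of pairs of labels. These results leave open whether the gap is of order $\lambda$ for general bounded scores, even on a path.

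\section{Decentralized Sampling of a Weighted Permutation}\label{sec:upper}

\subsection{The Exchange Algorithm}

In Algorithm~\ref{alg:swap}, the two active nodes resample their labels from $\pi$, conditionally on all other labels. This requires only their own four observations, and each node stores two observations at any time.

\begin{algorithm}[t]
\small
\caption{Gossip sampling by local exchanges}\label{alg:swap}
\begin{algorithmic}[1]
\Require Node $i$ holds $x_i$ and $y_{\sigma(i)}$, for an arbitrary $\sigma\in\mathfrak S_n$
\For{$t=1,2,\dots$}
\State Activate the pair $\{i,j\}$ with probability $c_{ij}$
\State $\delta\gets h(i,\sigma(j))+h(j,\sigma(i))-h(i,\sigma(i))-h(j,\sigma(j))$
\State With probability $1/(1+e^{-\delta})$, set $\sigma\gets\sigma^{ij}$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\sigma_t$ be the state after $t$ steps and let $P$ be the transition matrix. Since $P$ is an average of orthogonal projections in $L^2(\pi)$, it is reversible and its eigenvalues are non-negative. We write $1-\gamma$ for its second largest eigenvalue, so that $1/\gamma$ is the relaxation time. The mixing time is
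\[
\tmix(\varepsilon):=\min\Big\{t:\ \max_\sigma\|P^t(\sigma,\cdot)-\pi\|_{\mathrm{TV}}\le\varepsilon\Big\}\enspace.
\]

\subsection{Non-asymptotic Relaxation Bounds}

When $h=0$, the theorem of \citet{clr} gives $\gamma=\lambda/2$. Our main result shows that this relation survives arbitrary bounded scores, up to a constant. Set
\[
\Gamma(n,\beta):=\exp\big(C(1+\beta)\min\{1+\beta,\ \log n\}\big)\enspace,
\]
where $C$ is a sufficiently large absolute constant.

\begin{theorem}[Spectral gap]\label{thm:gap}
For every $n\ge2$, every network on $[n]$ and every score $h:[n]\times[n]\to[0,\beta]$, Algorithm~\ref{alg:swap} satisfies
\[
\frac{\lambda}{\Gamma(n,\beta)}\ \le\ \gamma\ \le\ e^{4\beta}\lambda\enspace.
\]
\end{theorem}

The network enters these bounds only through $\lambda$, and the data only through $\beta$. Since $\Gamma(n,\beta)\le e^{C(1+\beta)^2}$, the relaxation time is $\Theta_\beta(1/\lambda)$, uniformly in the size and the shape of the network.

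\begin{proof}[Sketch of proof]
Given $\sigma\sim\pi$, mark each node $i$ independently with probability $e^{-h(i,\sigma(i))}$. Conditionally on the marked set and on the labels elsewhere, the labels on the marked nodes are \emph{uniformly} permuted. We first show that this conditioning preserves a fraction $e^{-O(1+\beta)}$ of the variance of every function. We then apply the theorem of \citet{clr} to the electrical network obtained by eliminating the unmarked nodes, whose spectral gap is at least $\lambda$.

An edge of this reduced network corresponds to walks through unmarked nodes, so its exchanges have to be simulated by local ones. For a walk that visits $r$ distinct nodes, recursive bisection does this at a cost $r^{O(1+\beta)}$. The interior of the walk is unmarked with probability at most $(1-e^{-\beta})^{r-2}$. Summing over $r$ gives $\Gamma(n,\beta)$. The full proof is in Appendices~\ref{app:marks} and~\ref{app:network}.
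\end{proof}

\subsection{Mixing Time and Estimation Error}

The spectral gap alone bounds the mixing time up to a factor $\log(1/\min_\sigma\pi(\sigma))$, which is of order $n\log n$. The same marking construction gives a logarithmic Sobolev inequality, which replaces this factor by a power of $\log n$.

\begin{theorem}[Mixing time]\label{thm:mix}
In the setting of Theorem~\ref{thm:gap}, for every $\varepsilon\in(0,1/2]$,
\[
\tmix(\varepsilon)\le\frac{\Gamma(n,\beta)}{\lambda}\,(\log n)^2\log\frac n\varepsilon\enspace.
\]
\end{theorem}

Every reversible chain satisfies $\tmix(1/4)\ge(1/\gamma-1)\log2$. For fixed $\beta$, Theorem~\ref{thm:mix} is therefore optimal up to a factor $O(\log^3n)$ for \emph{each} network and \emph{each} score. For example, the path has $\lambda=\Theta(n^{-3})$. Adjacent transpositions thus sample the ranking models of Section~\ref{sec:background} with relaxation time $\Theta(n^3)$ and mixing time $O(n^3\log^3n)$, for every fixed $\theta$.

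The two theorems also control running averages.

\begin{cor}[Estimation error]\label{cor:est}
Let $u:\mathfrak S_n\to[0,1]$, $T\ge2$ and $t_0\ge\tmix(1/T)$. From any initial state,
\[
\E\Big(\frac1T\sum_{t=t_0+1}^{t_0+T}u(\sigma_t)-\E_\pi u\Big)^2\le\frac{\Gamma(n,\beta)}{2\lambda T}+\frac1T\enspace.
\]
\end{cor}

When $u(\sigma)=\phi(x_i,y_{\sigma(i)})$, node $i$ can maintain this average locally. In the transport example, it estimates the integral of $\phi(x_i,\cdot)$ against the conditional law that the estimated plan assigns to $x_i$.

\section{A Matching Lower Bound on Trees}\label{sec:lower}

Every proposed exchange is accepted with probability at least $e^{-2\beta}/2$, so one might expect a slowdown of order $e^{O(\beta)}$. The next result shows that the larger factor in Theorem~\ref{thm:gap} is necessary.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that $r:=\lfloor\min\{n^{1/3},e^{\beta/4}\}\rfloor\ge9$. There exist a tree on $n$ nodes, with uniformly activated edges, and a score with values in $\{0,\beta\}$ such that
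\[
\frac\lambda\gamma\ \ge\ \frac1{144}\exp\Big(\frac\beta4\,(\log_8r-8)\Big)\enspace.
\]
Consequently, once $n$ and $\beta$ exceed an absolute constant, the supremum of $\lambda/\gamma$ over all networks on $[n]$ and all scores with values in $[0,\beta]$ is $\exp\Theta(\beta\min\{\beta,\log n\})$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The tree is a star with a path of length $r$ attached to its center. The labels are divided into $r$ colors, and each node of the path prefers a different color. We show that the color preferred at the far end cannot be removed from the path unless $\Omega(\log r)$ nodes hold a wrong color simultaneously. Such states have probability $e^{-\Omega(\beta\log r)}$ as long as $r\le e^{\beta/4}$. The same balance between a logarithmic barrier and entropy explains the relaxation time of the East model \citep{aldousdiaconis}.

\section{Concluding Remarks and Open Questions}\label{sec:conclusion}

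\subsection{Other Acceptance Rules and Repeated Labels}

The proof of Theorem~\ref{thm:gap} uses only that the exchanges are reversible and are accepted with probability at least $e^{-2\beta}/2$. It therefore also applies to the Metropolis rule. If $h(i,a)$ depends on $a$ only through a color, then the configuration of colors is itself a Markov chain, whose gap is at least $\gamma$. The bound $\lambda/\Gamma(n,\beta)$ thus holds for exclusion processes with bounded disorder depending on both site and color, on any network and for any color frequencies.

\subsection{Conclusion}

For bounded scores, the spectral gap of the network determines the relaxation time of gossip sampling, and the worst-case dependence on the scores is known up to a constant in the exponent. Two questions remain. We do not know whether $\log^3n$ can be replaced by $\log n$ in the mixing bound. It would also be useful to identify conditions, such as smooth variation of the scores along the edges, under which the slowdown is much smaller than its worst-case value.

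\newpage
\appendix

\section{Additional notation and cited results}\label{app:notation}

Put $\kappa=e^{2\beta}$. We view a permutation as a perfect matching between nodes and labels, and use the word \emph{vertex} for either. The weight of a node $i$ and a label $a$ is $A_{ia}=A_{ai}=e^{h(i,a)}\in[1,e^\beta]$.

For a partial matching $M$, let $\pi^M$ be $\pi$ conditioned on $M\subseteq\sigma$. Vertices not covered by $M$ are \emph{free}, and $M+xy$ is $M$ with the pair $xy$ added. If $m$ nodes are free, then $\pi^M$ is a law of the form \eqref{eq:pi}, of size $m$ and with the same $\beta$. Every statement proved for all such laws therefore applies to $\pi^M$. For $\sigma\supseteq M$, free nodes $i,j$, and free vertices $x,y$ on opposite sides,
\begin{equation}\label{eq:basic}
\frac1\kappa\le\frac{\pi^M(\sigma^{ij})}{\pi^M(\sigma)}\le\kappa\enspace,\qquad \frac1{\kappa m}\le\pi^M(xy)\le\frac\kappa m\enspace,
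\end{equation}
where $\pi^M(xy)$ is the probability that $x$ is matched to $y$. The second pair of bounds follows from the first, because a single exchange maps the matchings containing $xy$ bijectively onto those containing $xy'$.

Norms, variances and entropies are taken under $\pi$ unless stated otherwise, with $\Ent f=\E[f\log f]-\E f\log\E f$. For a law $\mu$ we write $\mu g=\E_\mu g$, and $\sigma_B$ denotes the restriction of $\sigma$ to a set of nodes $B$. For $g:\mathfrak S_n\to\R$, let $\nabla_{ij}g(\sigma)=g(\sigma^{ij})-g(\sigma)$ and
\[
D_{ij}(g)=\E_\pi(\nabla_{ij}g)^2,\qquad \cE(g)=\sum_{i<j}c_{ij}D_{ij}(g),\qquad \cK(g)=\frac1n\sum_{i<j}D_{ij}(g)\enspace.
\]
The acceptance probabilities lie in $[1/(2\kappa),1]$, so
\begin{equation}\label{eq:dirichlet}
\frac{\cE(g)}{4\kappa}\le\langle g,(I-P)g\rangle\le\frac{\cE(g)}2\enspace.
\end{equation}
Recall that $\gamma$ is the minimum of $\langle g,(I-P)g\rangle/\Var g$ over non-constant $g$.

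We use the following two results about \emph{uniform} permutations.

\begin{theorem}[{\citealp[Theorems 1.1 and 2.3]{clr}}]\label{thm:clr}
Let $S$ be a finite set with $|S|\ge2$, and let $\nu$ be the uniform law on the bijections from $S$ to a set of the same size. For a real function $g$ of these bijections, put $D^\nu_{uv}=\E_\nu(\nabla_{uv}g)^2$.
\begin{enumerate}
\item[(a)] If symmetric weights $w_{uv}\ge0$ on $S$ have spectral gap $\lambda_w>0$, defined as in \eqref{eq:lambda}, then
$\Var_\nu g\le(2\lambda_w)^{-1}\sum_{u<v}w_{uv}D^\nu_{uv}$.
\item[(b)] (Octopus inequality.) For every $x\in S$ and all non-negative numbers $(p_u)_{u\ne x}$,
\[
\sum_{u<v,\ u,v\ne x}p_up_vD^\nu_{uv}\le\Big(\sum_{u\ne x}p_u\Big)\sum_{u\ne x}p_uD^\nu_{xu}\enspace.
\]
\end{enumerate}
\end{theorem}

\section{Reduction to uniform permutations}\label{app:marks}

The goal of this appendix is Proposition~\ref{prop:marks}. The network plays no role in it.

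\subsection{Preliminary results}

We first bound variance and entropy by exchanges between all pairs. The scheme is the martingale decomposition of \citet{leeyau}, in which each increment is controlled by a transport between conditional laws, as in \citet{flow}. The transport is built recursively, in the manner of the couplings of \citet{chengu}.

Fix $g$. For laws $\mu,\mu'$ on $\mathfrak S_n$, let $W(\mu,\mu')$ be the minimum of $\E(g(X)-g(Y))^2$ over couplings of $X\sim\mu$ and $Y\sim\mu'$. Mixing couplings shows that $W$ is jointly convex, and gluing them shows that $\sqrt W$ satisfies the triangle inequality. The inequalities of Jensen and Minkowski give
\begin{equation}\label{eq:W}
(\mu g-\mu'g)^2\le W(\mu,\mu'),\qquad\big(\sqrt{\mu g^2}-\sqrt{\mu'g^2}\big)^2\le W(\mu,\mu')\enspace.
\end{equation}

\begin{lemma}[Transport]\label{lem:transport}
Summing over all nodes $i$ and labels $a$, we have $\sum_{i,a}W(\pi^{ia},\pi)\le864\,\kappa^7\sum_{i<j}D_{ij}(g)$.
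\end{lemma}

\begin{proof}
For vertices $v,x$ on opposite sides, let $\sigma^{[vx]}$ be the matching obtained by forcing the pair $vx$. That is, $\sigma^{[vx]}=\sigma$ if $vx\in\sigma$, and otherwise the pairs $vy,xz\in\sigma$ are replaced by $vx,yz$. Put $G_{vx}(\sigma)=(g(\sigma^{[vx]})-g(\sigma))^2$. Then $G_{vx}=G_{xv}$ and
\begin{equation}\label{eq:G}
\sum_{i,a}\E_\pi G_{ia}=2\sum_{i<j}D_{ij}(g)\enspace.
\end{equation}

\emph{Step 1: a recursion.} Let $M$ leave $m$ nodes free, and let $v,x$ be free and on opposite sides. Define $U(M;v,x)=W(\pi^{M+vx},\pi^M)$. By convexity,
\[
U(M;v,x)\le\sum_{y\ne x}\pi^M(vy)\,W(\pi^{M+vx},\pi^{M+vy})\enspace.
\]
Fix a free $y\ne x$ on the side of $x$, and write $M'=M+vy$. Let $\mu$ be the law of $X^{[vy]}$ for $X\sim\pi^{M+vx}$. The map $X\mapsto X^{[vy]}$ is a bijection onto the matchings containing $M'$, with inverse $\sigma\mapsto\sigma^{[vx]}$. Hence $\mu(\sigma)$ is proportional to $\pi^{M'}(\sigma)A_{yz}/A_{xz}$, where $z$ is the partner of $x$ in $\sigma$. The ratio $A_{yz}/A_{xz}$ lies in $[e^{-\beta},e^\beta]$, so the density $\mu/\pi^{M'}$ depends only on $z$ and lies in $[1/\kappa,\kappa]$.

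The upper bound on the density gives $W(\pi^{M+vx},\mu)\le\mu G_{vx}\le\kappa\,\pi^{M'}G_{vx}$. The lower bound lets us write
\[
\mu=\frac1\kappa\,\pi^{M'}+\sum_zq(z)\,\pi^{M'+xz},\qquad q(z):=\mu(xz)-\frac1\kappa\pi^{M'}(xz)\ge0\enspace.
\]
Here $q$ depends on $M,v,x,y$. Since $\mu(xz)=\pi^{M+vx}(yz)$, \eqref{eq:basic} gives
\begin{equation}\label{eq:q}
\sum_zq(z)=\rho:=1-\frac1\kappa\enspace,\qquad q(z)\le\frac\kappa{m-1}\enspace.
\end{equation}
By convexity, $W(\mu,\pi^{M'})\le\sum_zq(z)U(M';x,z)$. Put $b=1+1/(2\kappa)$. We apply the triangle inequality through $\mu$, together with $(s+t)^2\le(1+2\kappa)s^2+bt^2$, and obtain
\begin{equation}\label{eq:recursion}
U(M;v,x)\le3\kappa^2\,\pi^MG_{vx}+b\sum_{y\ne x}\pi^M(vy)\sum_zq(z)\,U(M+vy;x,z)\enspace.
\end{equation}
The last sum is empty when $m=1$.

\emph{Step 2: unfolding the recursion.} Draw independently $\sigma\sim\pi$, a uniform node $v_0$ and a uniform label $v_1$, and set $M_0=\emptyset$. At stage $\ell$, the state is $(M_\ell;v_\ell,v_{\ell+1})$, and we reveal the partner $y$ of $v_\ell$ in $\sigma$. If $y=v_{\ell+1}$, we stop. Otherwise we set $M_{\ell+1}=M_\ell+v_\ell y$. Using fresh randomness, we then proceed to stage $\ell+1$ with $v_{\ell+2}=z$ with probability $q(z)$, and stop with the remaining probability.

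Let $H_\ell$ be the event that stage $\ell$ is reached. At that stage $n-\ell$ nodes are free, so $H_n$ is empty. The history up to the start of stage $\ell$ depends on $\sigma$ only through the revealed pairs. Given this history, $\sigma$ therefore has law $\pi^{M_\ell}$. Iterating \eqref{eq:recursion} yields
\begin{equation}\label{eq:unfold}
\frac1{n^2}\sum_{i,a}W(\pi^{ia},\pi)\le3\kappa^2\sum_{\ell=0}^{n-1}b^\ell\,\E\big[\ind_{H_\ell}G_{v_\ell v_{\ell+1}}(\sigma)\big]\enspace.
\end{equation}

Now condition on the whole of $\sigma$, and let $2\le\ell\le n-1$. By \eqref{eq:q}, the process survives each of the choices of $v_2,\dots,v_{\ell-1}$ with conditional probability at most $\rho$. Each of $v_\ell$ and $v_{\ell+1}$ then takes a prescribed value with conditional probability at most $\kappa/(n-\ell)\le\kappa(\ell+1)/n$. Thus
\[
\Prob(H_\ell,\ v_\ell=v,\ v_{\ell+1}=x\mid\sigma)\le\rho^{(\ell-2)_+}\frac{\kappa^2(\ell+1)^2}{n^2}\enspace.
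\]
With the convention $0^0=1$, this also holds for $\ell=0,1$, because $v_0$ and $v_1$ are uniform.

Put $\vartheta=1-1/(2\kappa)\ge1/2$. Since $b\rho\le\vartheta$ and $b\le3/2$, we have $b^\ell\rho^{(\ell-2)_+}\le9\vartheta^\ell$. Moreover $\sum_{\ell\ge0}(\ell+1)^2\vartheta^\ell\le2/(1-\vartheta)^3=16\kappa^3$. Substituting into \eqref{eq:unfold} and using \eqref{eq:G} gives the constant $3\cdot9\cdot16\cdot2\,\kappa^7=864\kappa^7$.
\end{proof}

From now on, $K_1=864\kappa^8$ and $K_2=8\kappa K_1$.

\begin{lemma}[Exchanges between all pairs]\label{lem:allpairs}
For every $g$,
\[
\Var g\le K_1\cK(g),\qquad\Ent g^2\le K_1\big(2+\log(\kappa n)\big)\cK(g)\enspace.
\]
\end{lemma}

\begin{proof}
Order the nodes uniformly at random, independently of $\sigma$, and let $B_j$ be the set of the first $j$ nodes. For every order,
\begin{equation}\label{eq:chain}
\Var g=\sum_{j=0}^{n-2}\E\Var\big(\E[g\mid\sigma_{B_{j+1}}]\,\big|\,\sigma_{B_j}\big)\enspace.
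\end{equation}
Fix $B_j$ and $M=\sigma_{B_j}$, and let $m=n-j$. Averaged over the next node, the conditional variance in \eqref{eq:chain} is
\[
\frac1m\sum_{i,a\text{ free}}\pi^M(ia)\,(\pi^{M+ia}g-\pi^Mg)^2\le\frac{K_1}{m^2}\sum_{u<v\text{ free}}\pi^M(\nabla_{uv}g)^2\enspace,
\]
by \eqref{eq:basic}, \eqref{eq:W} and Lemma~\ref{lem:transport}. A given pair of nodes is free with probability $m(m-1)/(n(n-1))$. Each of the $n-1$ terms in \eqref{eq:chain} therefore has average at most $K_1\cK(g)/(n-1)$, which proves the first bound.

The decomposition \eqref{eq:chain} also holds with $\Ent$ and $g^2$ in place of $\Var$ and $g$. We use the inequality
\[
\varphi\log\varphi-\varphi+1\le(2+\log_+\varphi)(\sqrt\varphi-1)^2\qquad(\varphi\ge0)\enspace.
\]
With $t=\sqrt\varphi$, it follows from $\log t\le(t^2-1)/(2t)$ for $t\ge1$ and from $\log t\le2(t-1)/(t+1)$ for $t\le1$. If $\pi^Mg^2>0$, we apply it to $\varphi=\pi^{M+ia}g^2/\pi^Mg^2$, which is at most $\kappa n$ by \eqref{eq:basic}. This gives
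\[
\Ent_{\pi^M}\big(\E_{\pi^M}[g^2\mid\sigma(i)]\big)\le\big(2+\log(\kappa n)\big)\sum_a\pi^M(ia)\big(\sqrt{\pi^{M+ia}g^2}-\sqrt{\pi^Mg^2}\big)^2\enspace,
\]
which is also true when $\pi^Mg^2=0$. We conclude as before, using the second bound in \eqref{eq:W}.
\end{proof}

The next lemma says that a small random set of nodes explains little of the variance. Deducing such a statement from a Poincar\'e inequality is a known device, see \citet{anari}.

\begin{lemma}[Small random sets]\label{lem:small}
If $B$ is a uniformly random set of $k\le n/2$ nodes, then $\E_B\Var(\E[g\mid\sigma_B])\le(2K_2k/n)\Var g$.
\end{lemma}

\begin{proof}
Let $\phi_i=\E[g\mid\sigma(i)]-\E g$, $\Phi=\sum_i\phi_i$ and $s=\sum_i\E\phi_i^2$. By \eqref{eq:basic},
\[
D_{ij}(\Phi)=D_{ij}(\phi_i+\phi_j)\le2(1+\kappa)\E(\phi_i+\phi_j)^2\le8\kappa(\E\phi_i^2+\E\phi_j^2)\enspace.
\]
Lemma~\ref{lem:allpairs} gives $\Var\Phi\le K_2s$. Since $s=\Cov(g,\Phi)$, the Cauchy--Schwarz inequality gives $s\le K_2\Var g$.

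Applying this under each $\pi^M$ shows that the term of index $j$ in \eqref{eq:chain} has average at most $K_2\Var g/(n-j)$. The first $k$ terms sum to $\Var(\E[g\mid\sigma_{B_k}])$.
\end{proof}

\subsection{Marked nodes}

Given $\sigma\sim\pi$, include each node $i$ in a set $S$ independently with probability $1/A_{i\sigma(i)}\ge e^{-\beta}$. Auxiliary variables of this kind go back to \citet{edwards}, and the field dynamics of \citet{field} uses a similar conditioning to reach an easier model. The joint law of $(\sigma,S)$ is proportional to
\[
\prod_{i\notin S}\big(A_{i\sigma(i)}-1\big)\enspace.
\]
Let $\cF$ be the $\sigma$-field generated by $S$ and $\sigma_{S^c}$. The product above is $\cF$-measurable. Hence, \emph{given $\cF$, the restriction $\sigma_S$ is a uniform bijection from $S$ to the remaining labels.}

\begin{proposition}[Conservation of variance]\label{prop:marks}
For every $g:\mathfrak S_n\to\R$, we have $\Var g\le64K_2^2\;\E\Var(g\mid\cF)$.
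\end{proposition}

\begin{proof}
We may assume that $\E g=0$ and $\Var g=1$. For a pair of nodes $e=\{i,j\}$, let $J_e$ be the Markov operator that moves from $\sigma$ to $\sigma^{ij}$ with probability $1/(2A_{i\sigma(i)}A_{j\sigma(j)})$ and otherwise stays. It is reversible for $\pi$, and it moves with probability in $[1/(2\kappa),1/2]$. Its spectrum thus lies in $[0,1]$, and for every $f$,
\begin{equation}\label{eq:decrement}
\|f\|^2-\|J_ef\|^2\ge\langle f,(I-J_e)f\rangle\ge\frac{D_e(f)}{4\kappa}\enspace.
\end{equation}

Let $k=\lceil n/(16K_2)\rceil$, so that $2k\le n$. Draw pairs $e_1,\dots,e_k$ successively, each uniformly among the pairs disjoint from the earlier ones. Put $V_\ell=e_1\cup\dots\cup e_\ell$, $g_0=g$ and $g_\ell=J_{e_\ell}g_{\ell-1}$. We bound $\delta:=1-\E\|g_k\|^2$ from both sides, where the expectation is over the pairs.

\emph{Upper bound.} Fix the pairs. The operators $J_{e_\ell}$ commute, so their product $J$ is self-adjoint. One step $\sigma\to\sigma'$ of $J$ can be generated by drawing $S$ and then exchanging each pair $e_\ell\subseteq S$ independently with probability $1/2$. Given $\cF$, the states $\sigma$ and $\sigma'$ have the same law. Therefore
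\[
1-\|Jg\|^2\le2\langle g,(I-J)g\rangle=\E\big(g(\sigma)-g(\sigma')\big)^2\le4\,\E\Var(g\mid\cF)\enspace,
\]
and $\delta\le4\,\E\Var(g\mid\cF)$.

\emph{Lower bound.} We show that $\delta\ge1/(16K_2^2)$. We may suppose that $\delta<1/2$, so that $\E\|g_\ell\|^2\ge1/2$ for all $\ell\le k$.

Let $\ell<k$. For $e\subseteq V_\ell$, the self-adjoint operator $J_e$ preserves the space of functions of $\sigma_{V_\ell}$, so it commutes with $\E[\,\cdot\mid\sigma_{V_\ell}]$. Hence $\|\E[g_\ell\mid\sigma_{V_\ell}]\|^2\le\|\E[g\mid\sigma_{V_\ell}]\|^2$. The set $V_\ell$ is uniform of size $2\ell\le n/(8K_2)$, so the right-hand side has mean at most $1/4$ by Lemma~\ref{lem:small}. It follows that $\E_\pi\Var(g_\ell\mid\sigma_{V_\ell})$ has mean at least $1/4$ over the pairs.

Lemma~\ref{lem:allpairs}, applied conditionally on $\sigma_{V_\ell}$, gives
\[
\E_\pi\Var(g_\ell\mid\sigma_{V_\ell})\le\frac{K_1n}2\;\E\big[D_{e_{\ell+1}}(g_\ell)\,\big|\,e_1,\dots,e_\ell\big]\enspace.
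\]
With \eqref{eq:decrement}, we get $\E\|g_\ell\|^2-\E\|g_{\ell+1}\|^2\ge1/(8\kappa K_1n)=1/(K_2n)$. Summing over $\ell<k$ gives $\delta\ge1/(16K_2^2)$.
\end{proof}

\section{Arbitrary networks}\label{app:network}

\subsection{The reduced network}

Let $c_u=\sum_vc_{uv}$ and $Q(u,v)=c_{uv}/c_u$. For a walk $\omega=(\omega_0,\dots,\omega_t)$ along edges of positive weight, put $Q(\omega)=\prod_{j=1}^tQ(\omega_{j-1},\omega_j)$ and $c(\omega)=c_{\omega_0}Q(\omega)$. The weight $c(\omega)$ is unchanged when the walk is reversed. For distinct $u,v\in S$, define
\[
c^S_{uv}=\sum\big\{c(\omega):\ \omega\text{ goes from }u\text{ to }v\text{ and all its interior nodes lie outside }S\big\}\enspace.
\]
These are the weights of the Schur complement of the Laplacian onto $S$, as one sees by expanding the inverse of the block indexed by $S^c$ in a Neumann series. Thus, for $\phi\in\R^S$ with harmonic extension $\tilde\phi\in\R^n$,
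\[
\sum_{u<v\in S}c^S_{uv}(\phi_u-\phi_v)^2=\sum_{i<j}c_{ij}(\tilde\phi_i-\tilde\phi_j)^2\ge\lambda\min_{z\in\R}\sum_{u\in S}(\phi_u-z)^2\enspace.
\]
Whenever $|S|\ge2$, the weights $c^S$ therefore have spectral gap at least $\lambda$. For the marked set $S$ of Appendix~\ref{app:marks}, define
\[
\cE^*(g)=\E\sum_{u<v\in S}c^S_{uv}\,\big(\nabla_{uv}g(\sigma)\big)^2\enspace.
\]
Our aim is to compare $\cE^*$ with $\cE$. Put $s=\log_2(6\kappa^2)=O(1+\beta)$.

\begin{lemma}[Distant exchanges]\label{lem:long}
If $u_0,\dots,u_\ell$ are distinct nodes and $\ell\ge1$, then $D_{u_0u_\ell}(g)\le(2\ell)^s\sum_{j=1}^\ell D_{u_{j-1}u_j}(g)$.
\end{lemma}

\begin{proof}
For distinct $u,w,v$, we have $\sigma^{uv}=((\sigma^{uw})^{wv})^{uw}$. If $\sigma\sim\pi$, the three exchanges start from states whose laws have densities at most $1$, $\kappa$ and $\kappa^2$ with respect to $\pi$. Hence
\[
D_{uv}\le3\big(D_{uw}+\kappa D_{wv}+\kappa^2D_{uw}\big)\le6\kappa^2(D_{uw}+D_{wv})\enspace.
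\]
Splitting the sequence at its middle and using induction gives the factor $(6\kappa^2)^{\lceil\log_2\ell\rceil}\le(2\ell)^s$.
\end{proof}

\begin{proposition}[Comparison of networks]\label{prop:network}
For every $g$, we have $\cE^*(g)\le\Lambda\,\cE(g)$, where
\[
\Lambda:=\sum_{r=2}^nr^2(2r)^s(1-e^{-\beta})^{r-2}\qquad\text{satisfies}\qquad\log\Lambda=O\big((1+\beta)\min\{1+\beta,\log n\}\big)\enspace.
\]
\end{proposition}

\begin{proof}
For $r\ge2$, let $\Omega_r$ be the set of walks that visit exactly $r$ distinct nodes and visit each of their two endpoints only once. Every walk contributing to some $c^S_{uv}$ lies in one of these sets. Given $\sigma$, the interior nodes of $\omega\in\Omega_r$ are all unmarked with probability at most $(1-e^{-\beta})^{r-2}$. This bound does not depend on $\sigma$, so
\[
\cE^*(g)\le\frac12\sum_{r=2}^n(1-e^{-\beta})^{r-2}\sum_{\omega\in\Omega_r}c(\omega)\,D_{\omega_0\omega_{\mathrm{end}}}(g)\enspace.
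\]
The edges of $\omega$ contain a simple path of length less than $r$ between its endpoints. Lemma~\ref{lem:long} thus gives $D_{\omega_0\omega_{\mathrm{end}}}(g)\le(2r)^s\sum_jD_{\omega_{j-1}\omega_j}(g)$. The comparison follows once we show that, for every directed edge $(x,y)$,
\begin{equation}\label{eq:count}
\sum_{\omega\in\Omega_r}c(\omega)\,\#\{j:(\omega_{j-1},\omega_j)=(x,y)\}\le r^2c_{xy}\enspace.
\end{equation}

Cut $\omega$ at such a step $j$, into $\alpha=(\omega_{j-1},\dots,\omega_0)$ and $\alpha'=(\omega_j,\dots,\omega_{\mathrm{end}})$. The pair $(\alpha,\alpha')$ determines $(\omega,j)$, and reversibility gives $c(\omega)=c_{xy}Q(\alpha)Q(\alpha')$. The walk $\alpha$ starts at $x$ and ends at a node that it has not visited before. It therefore ends exactly when it reaches its $i$-th distinct node, for some $i\le r$. For fixed $i$, no such walk is a proper prefix of another, so their total $Q$-probability is at most one. The possible $\alpha$ have total probability at most $r$, and the same holds for $\alpha'$. This proves \eqref{eq:count}.

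It remains to bound $\Lambda$. Clearly $\Lambda\le(2n)^{s+3}$. With $t=\lceil s\rceil+2$, we also have
\[
\Lambda\le4^t\sum_{j\ge0}(j+1)^t(1-e^{-\beta})^j\le4^t\,t!\sum_{j\ge0}\binom{j+t}t(1-e^{-\beta})^j=4^t\,t!\,e^{\beta(t+1)}\enspace.
\]
Since $t=O(1+\beta)$, the two bounds give the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Apply Theorem~\ref{thm:clr}(a) conditionally on $\cF$, with the weights $c^S$. When $|S|\le1$, the conditional variance is zero. We obtain $\E\Var(g\mid\cF)\le\cE^*(g)/(2\lambda)$. Propositions~\ref{prop:marks} and~\ref{prop:network} and \eqref{eq:dirichlet} then give
\[
\Var g\le\frac{32K_2^2\Lambda}\lambda\,\cE(g)\le\frac{128\,\kappa K_2^2\Lambda}\lambda\,\langle g,(I-P)g\rangle\enspace.
\]
We have $128\kappa K_2^2=e^{O(1+\beta)}$ and $\min\{1+\beta,\log n\}\ge\log2$. The numerator is therefore at most $\Gamma(n,\beta)$ when $C$ is large enough.

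For the upper bound on $\gamma$, let $u$ attain the minimum in \eqref{eq:lambda}, fix a label $a$, and set $g(\sigma)=u_{\sigma^{-1}(a)}$. By \eqref{eq:basic}, $D_{ij}(g)\le(2\kappa/n)(u_i-u_j)^2$ and
\[
\Var g=\min_{z\in\R}\sum_i\pi(ia)(u_i-z)^2\ge\frac1{\kappa n}\enspace.
\]
By \eqref{eq:dirichlet}, $\langle g,(I-P)g\rangle\le\kappa\lambda/n$, and so $\gamma\le\kappa^2\lambda=e^{4\beta}\lambda$.\qed

\subsection{Proof of Theorem~\ref{thm:mix}}

We start with a comparison for uniform permutations, obtained by the squaring argument of \citet{alonkozma}.

\begin{lemma}\label{lem:square}
In the setting of Theorem~\ref{thm:clr}(a), with $m=|S|$,
\[
\frac1m\sum_{u<v}D^\nu_{uv}\le\frac{2\log(2m)}{\lambda_w}\sum_{u<v}w_{uv}D^\nu_{uv}\enspace.
\]
\end{lemma}

\begin{proof}
For a symmetric stochastic matrix $R$ on $S$, put $\Delta(R)=\sum_{u<v}R_{uv}D^\nu_{uv}$. Fix $x\in S$. We separate the pairs that contain $x$ and apply Theorem~\ref{thm:clr}(b) to the others:
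\[
\sum_{u<v}R_{xu}R_{xv}D^\nu_{uv}\le\big(R_{xx}+(1-R_{xx})\big)\sum_{u\ne x}R_{xu}D^\nu_{xu}\enspace.
\]
Summing over $x$ gives $\Delta(R^2)\le2\Delta(R)$. If $L$ is the Laplacian of $w$, it follows that
\[
\Delta(e^{-tL})\le\lim_{j\to\infty}2^j\Delta(e^{-tL/2^j})=t\sum_{u<v}w_{uv}D^\nu_{uv}\enspace.
\]
For $t=\log(2m)/\lambda_w$, every entry of $e^{-tL}$ is at least $1/m-e^{-\lambda_wt}=1/(2m)$.
\end{proof}

Apply Lemma~\ref{lem:square} conditionally on $\cF$, with the weights $c^S$, and take expectations. Given $\sigma$, two fixed nodes are both marked with probability at least $1/\kappa$. Since $|S|\le n$, we get
\[
\frac{\cK(g)}\kappa\le\frac{2\log(2n)}\lambda\,\cE^*(g)\enspace.
\]
Together with Lemma~\ref{lem:allpairs}, Proposition~\ref{prop:network} and \eqref{eq:dirichlet}, this gives
\[
\Ent g^2\le\tau\,\langle g,(I-P)g\rangle,\qquad\tau:=\frac{8\kappa^2K_1\Lambda\log(2n)\,(2+\log(\kappa n))}\lambda\enspace.
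\]

Write $P=\sum_ec_eP_e$, where $P_ef=\E[f\mid\sigma_{[n]\setminus e}]$. Every law satisfies $\Ent f\ge\Var\sqrt f$ for $f\ge0$. Indeed, when $\E f=1$, Jensen's inequality gives $\Ent f\ge-2\log\E\sqrt f\ge1-(\E\sqrt f)^2$. By convexity of the entropy,
\begin{align*}
\Ent f-\Ent Pf&\ge\sum_ec_e\,\E\Ent(f\mid\sigma_{[n]\setminus e})\ge\sum_ec_e\,\E\Var(\sqrt f\mid\sigma_{[n]\setminus e})\\
&=\langle\sqrt f,(I-P)\sqrt f\rangle\ge\frac{\Ent f}\tau\enspace.
\end{align*}
By reversibility, $P$ maps the density of $\sigma_t$ with respect to $\pi$ to that of $\sigma_{t+1}$. The initial relative entropy is at most $n\log n+\beta n\le(1+\beta)n^2$. Pinsker's inequality therefore gives
\[
\tmix(\varepsilon)\le\Big\lceil\tau\log\frac{(1+\beta)n^2}{\varepsilon^2}\Big\rceil\enspace.
\]
The Laplacian has trace $2$, so $\lambda\le2$ and $\tau\ge1$. The rounding and all factors $e^{O(1+\beta)}$ are then absorbed into $\Gamma(n,\beta)$.\qed

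\subsection{Proof of Corollary~\ref{cor:est}}

For the stationary chain, $\Cov(u(\sigma_0),u(\sigma_t))\le(1-\gamma)^t\Var u$ and $\Var u\le1/4$. The mean squared error is then at most $1/(2\gamma T)$. The law of $\sigma_{t_0}$ is within $1/T$ of $\pi$ in total variation and the squared error is at most one, so the actual initial state adds at most $1/T$. Theorem~\ref{thm:gap} concludes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Construction}

Number the nodes $0,\dots,n-1$. The tree consists of the path $0,1,\dots,r$ and of an edge from $0$ to each remaining node. Every edge has weight $1/(n-1)$. For $u\in\R^n$, the Cauchy--Schwarz inequality along the path gives $\sum_v(u_v-u_0)^2\le r^2\sum_{\text{edges }ij}(u_i-u_j)^2$. Hence
\begin{equation}\label{eq:tree}
\lambda\ge\frac1{r^2(n-1)}\enspace.
\end{equation}

Divide the labels into colors $1,\dots,r$, with $\lfloor n/r\rfloor$ or $\lceil n/r\rceil$ labels of each color. A node $i\in[r]$ gives score $\beta$ to the labels of color $i$, and all other scores are zero.

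The \emph{pattern} of a state is the vector $\eta\in[r]^r$ of the colors held by nodes $1,\dots,r$. A \emph{defect} is a node $i\in[r]$ with $\eta_i\ne i$. A step of the algorithm either leaves the pattern unchanged or performs a \emph{move}, which exchanges two adjacent entries or changes $\eta_1$.

\subsection{A logarithmic barrier}

For a color $a$, let $X_a(\eta)=\{0\}\cup\{i\in[r]:\eta_i=a\}$. Let $\dist(\eta,\eta')$ be the maximum over $a$ of the Hausdorff distance between $X_a(\eta)$ and $X_a(\eta')$, viewed as subsets of $\mathbb Z$. Two patterns that differ by one move are at distance at most one. The proof of the next lemma adapts the multiscale argument of \citet{bravyi} for energy barriers of quantum codes.

\begin{lemma}[Barrier]\label{lem:barrier}
Let $\eta^0,\dots,\eta^T$ be patterns with at most $k$ defects each, such that consecutive patterns differ by one move. Then $\dist(\eta^0,\eta^T)\le8^{2k+1}$.
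\end{lemma}

\begin{proof}
Let $N_t$ consist of $0$ and the defects of $\eta^t$, so that $|N_t|\le k+1$. Call a time $t$ \emph{$p$-dense} if two points of $N_t$ are at a distance in $(8^p,8^{p+1}]$, and \emph{$p$-sparse} otherwise. Define
\[
\cT_p=\{0,T\}\cup\{t:\ t\text{ is }q\text{-dense for all integers }0\le q<p\}\enspace.
\]

We first check that $\cT_{2k+1}=\{0,T\}$. Suppose that $t$ is $q$-dense for $q=0,2,\dots,2k$, and choose one pair of points for each of these values. Each of the $k+1$ pairs is more than eight times as long as the preceding one. They contain no cycle, because the longest edge of a cycle is at most the sum of the others. They thus cover at least $k+2$ points, which contradicts $|N_t|\le k+1$.

It now suffices to prove the following claim by induction on $p$: \emph{if $t<t'$ are consecutive elements of $\cT_p$, then $\dist(\eta^t,\eta^{t'})\le8^p$.} The claim holds for $p=0$, since $\cT_0$ contains all times.

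Assume it holds for $p$, and put $\ell=8^p$. Let $t<t'$ be consecutive in $\cT_{p+1}\subseteq\cT_p$, and let $t_1<\dots<t_m$ be the elements of $\cT_p$ strictly between them. If $m=0$, the induction hypothesis suffices. Otherwise, it is enough to show that
\begin{equation}\label{eq:six}
\dist(\eta^{t_1},\eta^{t_m})\le6\ell\enspace,
\end{equation}
because the first and last intervals contribute at most $\ell$ each.

Each $t_j$ is $p$-sparse. Being at distance at most $\ell$ is therefore an equivalence relation on $N_{t_j}$. Its classes, which we call \emph{clusters}, are more than $8\ell$ apart.

\emph{The missing colors do not change.} Let $d_a(t_j)$ be the distance from node $a$ to $X_a(\eta^{t_j})$. If it is positive, then $a\in N_{t_j}$ and $X_a(\eta^{t_j})\subseteq N_{t_j}$. Hence $d_a(t_j)$ is always at most $\ell$ or greater than $8\ell$. By the induction hypothesis, $|d_a(t_{j+1})-d_a(t_j)|\le\ell$. The set
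\[
Z=\{0\}\cup\{a\in[r]:\ d_a(t_j)>\ell\}
\]
is therefore the same for all $j$, and it is contained in every $N_{t_j}$.

\emph{Every $x\in X_a(\eta^{t_j})$ is within distance $\ell$ of $Z\cup\{a\}$.} This is clear if $x\in\{0,a\}$. Otherwise $x$ is a defect, and we consider its cluster $Y$. If $Y$ meets $Z$, we are done. If not, every $b\in Y$ is a defect with $d_b(t_j)\le\ell$. Some point of $X_b(\eta^{t_j})$ then lies in $Y$, and this point is not $0$. Thus each of the $|Y|$ colors $b\in Y$ is held by a node of $Y$, and these colors fill $Y$. In particular the color $a$, which is held by $x$, belongs to $Y$. It follows that $|x-a|\le\ell$.

\emph{Proof of \eqref{eq:six}.} Fix a color $a$ and a point $x_1\in X_a(\eta^{t_1})$. By the induction hypothesis, we can choose successively $x_{j+1}\in X_a(\eta^{t_{j+1}})$ with $|x_{j+1}-x_j|\le\ell$. Choose $z_j\in Z\cup\{a\}$ within distance $\ell$ of $x_j$. Then $|z_{j+1}-z_j|\le3\ell$.

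Delete the terms equal to $a$ from the sequence $(z_j)$. Successive remaining terms lie in $Z\subseteq N_{t_1}$ and are at distance at most $6\ell$, so they all lie in one cluster of $N_{t_1}$. If the sequence contains both $a$ and other terms, then $a$ is within $3\ell$ of that cluster. In all cases $|z_1-z_m|\le4\ell$, and hence $|x_1-x_m|\le6\ell$. The same argument run backward in time gives the other half of the Hausdorff bound, and \eqref{eq:six} follows.
\end{proof}

\subsection{From the barrier to the spectral gap}

Let $\eta^\circ=(1,2,\dots,r)$ and $\eta^\star=(1,2,\dots,r-1,1)$. We have $X_r(\eta^\circ)=\{0,r\}$ and $X_r(\eta^\star)=\{0\}$, so these patterns are at distance $r$. Let $k\ge0$ be the largest integer with $8^{2k+1}<r$, which exists because $r\ge9$. Let $\cA$ be the set of patterns reachable from $\eta^\circ$ by moves through patterns with at most $k$ defects. By Lemma~\ref{lem:barrier}, $\eta^\star\notin\cA$.

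We next estimate the law of the pattern. The number of ways to place distinct labels of prescribed colors on nodes $1,\dots,r$ is a product of $r$ factors in $[n/r-r,\ n/r+1]$. Since $n\ge r^3$, this number equals $(n/r)^rw(\eta)$ with
\[
\tfrac14\le(1-1/r)^r\le w(\eta)\le(1+1/r^2)^r\le2\enspace.
\]
The other labels can be placed in $(n-r)!$ ways, all with the same weight. A pattern $\eta$ with $j$ defects therefore has probability $w(\eta)e^{-\beta j}/\mathcal Z$, where $\mathcal Z$ is a normalizing constant.

There are at most $r^{2j}\le e^{\beta j/2}$ patterns with $j$ defects, and $e^{-\beta/2}\le1/81$. Hence $\mathcal Z\le3$ and
\[
\pi(\text{more than $k$ defects})\le\frac{3e^{-\beta(k+1)/2}}{\mathcal Z},\qquad\pi(\eta^\circ)\ge\frac1{12},\qquad\pi(\eta^\star)\ge\frac{e^{-\beta}}{4\mathcal Z}\enspace.
\]

Let $g$ be the indicator that the pattern lies in $\cA$. Then $\Var g\ge\pi(\eta^\circ)\pi(\eta^\star)\ge e^{-\beta}/(48\mathcal Z)$. The quantity $\langle g,(I-P)g\rangle$ is the probability that the stationary chain leaves $\cA$ in a given step. Such a step activates one of the $r$ edges of the path and ends in a pattern with more than $k$ defects. The update of each edge preserves $\pi$, so
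\[
\gamma\le\frac{\langle g,(I-P)g\rangle}{\Var g}\le\frac{144\,r}{n-1}\,e^{\beta}\,e^{-\beta(k+1)/2}\enspace.
\]
The maximality of $k$ gives $2(k+1)\ge\log_8r-1$. With \eqref{eq:tree} and $r^3\le e^{3\beta/4}$, we conclude that
\[
\frac\lambda\gamma\ge\frac{e^{\beta(k+1)/2}}{144\,r^3e^\beta}\ge\frac1{144}\exp\Big(\frac\beta4(\log_8r-8)\Big)\enspace.
\]
When $n$ and $\beta$ exceed an absolute constant, $\log_8r-8$ is at least a constant multiple of $\min\{\beta,\log n\}$. The last assertion of the theorem then follows from Theorem~\ref{thm:gap}.\qed

\end{document}
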